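# OPTIMAL FAILURE PROBABILITIES FOR $L^q$ ESTIMATION OF A LIPSCHITZ CONDITIONAL MEDIAN

Claude

*Autonomous unpublished manuscript*

Consider a Lipschitz conditional median of $d$ variables, with the design density bounded below and the conditional density bounded above and below near the median. Truong showed that the $L^q$ error of the local median exceeds a fixed multiple $cn^{-1/(2+d)}$ of the optimal rate with probability tending to zero. We determine how small any estimator can make this probability, in the minimax sense, for $1\le q<\infty$ and error measured on an interior cube. There is a sharp threshold $c_*$, below which the probability tends to one. Above it, the logarithm of the probability has order $-n^{d/(2+d)}$ if $q\le2$. If $q>2$, the logarithm is asymptotic to $-\kappa(c^q-c_*^q)^{(2+d)/(q+d)}n^{d/(q+d)}$, with $\kappa$ explicit. For large $c$, the local median with a rate-optimal bandwidth attains the optimal order of the exponent if and only if $q\le2$ and $d\le2$.

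*AMS subject classifications.* Primary 62G08; secondary 62C20, 60F10.
*Key words and phrases.* Conditional median, local median, minimax lower bound, large deviations, sharp threshold.

**1. Introduction.** Let $\theta(\mathbf x)$ be the median of a real response $Y$ given that a $d$-dimensional covariate $\mathbf X$ equals $\mathbf x$, and put $r=1/(2+d)$. For Lipschitz $\theta$, under bounds on the design and conditional densities, Truong (1989) proved that the local median $\hat\theta_n$ satisfies

$$P\big(\|\hat\theta_n-\theta\|_q\ge cn^{-r}\big)\to0,\qquad 1\le q<\infty. \tag{1.1}$$

His Remark 2 stresses that $c$ can be held fixed, because the loss averages many nearly independent local errors. The rate $n^{-r}$ is optimal [Stone (1982)]. Two things in (1.1) might still be improved: the constant $c$, and the speed at which the probability vanishes. Truong's argument uses Chebyshev's inequality and gives a polynomial speed.

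This paper finds the limits of both improvements. There is a critical constant $c_*$ at which the minimax failure probability drops from one to zero. For $q>2$ and every $c>c_*$, the logarithm of that probability is determined up to a factor $1+o(1)$. The formula reflects a particular way of failing. Ordinary noise, spread over the whole domain, uses up $c_*^q$ of the allowance $c^q$. The remainder is used by a single conical spike whose slope is *twice* the Lipschitz constant. For $q\le2$ we find the order of the exponent, and its leading constant as $c\to\infty$. We also find the order of the exponent for the local median, which falls short by a power of $n$ when $q>2$ or $d>2$.

Chaudhuri (1991) extended the rate results to smoother conditional quantiles. The minimax failure probability was studied, under the name accuracy confidence function, by DeVore, Kerkyacharian, Picard and Temlyakov (2006) and Temlyakov (2008). They treat conditional means of bounded responses in $L^2$, where the exponent at accuracy $\varepsilon$ has order $n\varepsilon^2$ once $\varepsilon$ is a large multiple of the optimal rate. The order in our Theorem 3 is the analogue for medians. Ma, Verchand and Samworth (2024) give general lower bounds for minimax quantiles, and Ben-Hamou and Guyader (2023) obtain optimal deviation bounds for the error at a point under heavy tails. These results are sharp up to constant factors.

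Exact large deviation exponents in Gaussian regression were found by Korostelev (1996) for the pointwise and uniform losses; see also Puhalskii and Spokoiny (1998). Sharp thresholds in Gaussian models are known for $L^2$ loss on ellipsoids [Pinsker (1980), Tsybakov (1997)] and for uniform loss [Korostelev (1993)]. We know of no earlier determination of the exact exponent for an $L^q$ loss, $2<q<\infty$, at fixed multiples of the optimal rate, even for Gaussian errors.

Section 2 states the results and Section 3 proves them.

**2. Statement of results.** Let $U\subset\mathbf R^d$ be a bounded open set containing $C=[0,1]^d$. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm of $L^q(C)$. Fix positive constants $M_0,f_0,h_0,h_1,\varepsilon_0$ with

$$f_0\operatorname{vol}(U)\le1,\qquad h_0<h_1,\qquad 2h_0\varepsilon_0<1.$$

Let $\mathcal P$ be the class of distributions of $(\mathbf X,Y)$ satisfying the following conditions.

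CONDITION 1. The conditional median $\theta$ is $M_0$-Lipschitz on $U$.

CONDITION 2. $\mathbf X$ has a density $f$, and $f\ge f_0$ on $U$.

CONDITION 3. For $\mathbf x\in U$, $Y$ has a conditional density $h(y|\mathbf x)$, and $h_0\le h(y|\mathbf x)\le h_1$ whenever $|y-\theta(\mathbf x)|<\varepsilon_0$.

These are Truong's conditions with the constants named separately. He also bounds $f$ from above on $U$. Adding that bound changes nothing, since all our lower bounds use $f=f_0$ on $U$.

For a random sample $(\mathbf X_i,Y_i)$, $1\le i\le n$, and $1\le q<\infty$, set

$$\pi_n(c)=\inf_{\hat\theta}\sup_{P\in\mathcal P}P\big(\|\hat\theta-\theta\|_q\ge cn^{-r}\big),$$

where the infimum is over all estimators.

THEOREM 1. *There is a constant $c_*\in(0,\infty)$, depending on $q$ and $\mathcal P$, such that $\pi_n(c)\to0$ for $c>c_*$. For $0<c<c_*$ there is an $a>0$ such that, for large $n$,*

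$$\pi_n(c)\ge1-\exp\big(-an^{d/(2+d)}\big).$$

With $\omega_d$ the volume of the unit ball, put

$$I=2f_0h_0^2,\qquad V_q=\int_{\mathbf R^d}(1-2M_0\|\mathbf x\|)_+^q\,d\mathbf x=\frac{\omega_d\,d!}{(2M_0)^d(q+1)\cdots(q+d)}.$$

THEOREM 2. *If $2<q<\infty$ and $c>c_*$, then*

$$\lim_n n^{-d/(q+d)}\log\pi_n(c)=-IV_2\Big(\frac{c^q-c_*^q}{V_q}\Big)^{(2+d)/(q+d)}.$$

*One sequence of estimators attains this limit for all $c>c_*$.*

THEOREM 3. *Let $1\le q\le2$. There is a constant $c_1$ such that, for every $c>0$, all limit points of $-n^{-d/(2+d)}\log\pi_n(c)$ lie in $[\,I(c-c_1)_+^2,\ Ic^2\,]$. They are positive if $c>c_*$.*

Let $\hat\theta_n^{\rm loc}(\mathbf x)$ be the median of the $Y_i$ with $\|\mathbf X_i-\mathbf x\|\le\delta_n$. Its value for an empty window is arbitrary. Write $a_n\asymp b_n$ if $a_n/b_n$ eventually stays between two positive constants.

THEOREM 4. *Let $1\le q<\infty$, $\delta_n\asymp n^{-r}$ and $\alpha=\min(d,\,2,\,2d/q)$. For every sufficiently large $c$,*

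$$-\log\sup_{P\in\mathcal P}P\big(\|\hat\theta^{\rm loc}_n-\theta\|_q\ge cn^{-r}\big)\asymp n^{\alpha/(2+d)}.$$

*This is the order of $-\log\pi_n(c)$ if and only if $q\le2$ and $d\le2$.*

REMARK 1. For $d=1$ and $q=4$, Theorem 2 reads

$$\log\pi_n(c)=-(1+o(1))\frac{2f_0h_0^2}{3M_0}\big\{5M_0(c^4-c_*^4)\big\}^{3/5}n^{1/5}.$$

The exponent of the local median has order $n^{1/6}$.

REMARK 2. Testing one cone against its negative does not give the constant in Theorem 2, because an estimator can hedge by reporting the midpoint. The resulting exponent is too large by the factor $2^{d(q-2)/(q+d)}$. Our lower bound uses many cones, so that the estimator cannot afford to hedge at all of them.

REMARK 3. The estimator $\tilde\theta$ of Lemma 3 below solves a linear program and requires only $M_0$. By Lemmas 3 and 4, it attains the optimal order of the exponent for each $q$ and all large $c$. The refinement that reaches down to $c_*$ uses $q$ and the constants of $\mathcal P$, and is not meant for computation. We do not obtain a closed form for $c_*$, or the exact exponent at fixed $c$ when $q\le2$.

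**3. Proofs.** Put

$$\delta=n^{-r},\qquad N=\delta^{-d}=n\delta^2=n^{d/(2+d)},\qquad D=M_0\sqrt d.$$

Fix a closed cube $C'\subset U$, concentric with $C$ and larger. The letters $a,a'$ denote positive constants that may change from line to line and do not depend on $n$ or $P$. Assertions are for large $n$, uniformly over $\mathcal P$.

The first lemma is an elementary inequality of the type studied by Sz.-Nagy (1941).

LEMMA 1. *If $q>2$ and $w\ge0$ is $2M_0$-Lipschitz on $\mathbf R^d$ with compact support, then*

$$\int w^q\le V_q\Big(V_2^{-1}\int w^2\Big)^{(q+d)/(2+d)}.$$

PROOF. Choose $T$ so that $w_T=(T-2M_0\|\mathbf x\|)_+$ has the same $L^2$ norm as $w$. Since $\int w_T^q=V_qT^{q+d}$, the claim is that $\int w^q\le\int w_T^q$. The function $w$ dominates a cone of height $\max w$ and slope $2M_0$, so $\max w\le T$.

Let $\mu(s)$ and $\mu_T(s)$ be the volumes of $\{w>s\}$ and $\{w_T>s\}$. For $s<s'<\max w$, the set $\{w>s\}$ contains the $(s'-s)/(2M_0)$-neighborhood of $\{w>s'\}$. By the Brunn–Minkowski inequality, $\mu^{1/d}-\mu_T^{1/d}$ is therefore nonincreasing on $[0,\max w)$. It is nonpositive thereafter. Hence, for some $s_0$, we have $\mu\ge\mu_T$ to the left of $s_0$ and $\mu\le\mu_T$ to the right. As $\int s(\mu-\mu_T)\,ds=0$,

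$$\int w^q-\int w_T^q=q\int_0^\infty s\,(s^{q-2}-s_0^{q-2})(\mu-\mu_T)\,ds\le0.\qquad\square$$

Next comes the change of measure argument of Bahadur (1960). Fix $h_*\in(h_0,h_1)$ with $2h_*\varepsilon_0<1$. For small $|m|$, let $Q_m$ have density

$$h_*\Big(1+\frac{2h_*m}{1-2h_*|m|}\operatorname{sgn}y\Big),\qquad |y|\le\frac1{2h_*}.$$

This law has median $m$ and satisfies the bounds of Condition 3.

LEMMA 2. *Let $P_n$ and $P_n'$ be laws of the sample with $f=f_0$ on $U$. Suppose they differ only for $\mathbf x$ in a set $S_n\subset U$, where their conditional laws are $Q_{m_n(\mathbf x)}$ and $Q_{m_n'(\mathbf x)}$. Suppose that $m_n,m_n'\to0$ uniformly and*

$$v_n=2f_0h_*^2\,n\int_{S_n}(m_n-m_n')^2\to\infty.$$

*If $P_n(F_n)$ is bounded away from zero, then $P_n'(F_n)\ge\exp\{-(1+o(1))v_n\}$. The conditional laws off $S_n$ may be drawn from a common prior, and the event $F_n$ may depend on the draw.*

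PROOF. The ratio $dQ_m/dQ_{m'}$ depends only on $\operatorname{sgn}y$. Under $Q_m$ its logarithm has mean $(2h_*^2+o(1))(m-m')^2$ and second moment $O((m-m')^2)$. Thus $\log(dP_n/dP_n')$ has $P_n$-mean $(1+o(1))v_n$ and variance $O(v_n)$. It is at most $(1+o(1))v_n$ on an event whose $P_n$-probability tends to one. Intersect that event with $F_n$. $\square$

We now define the basic estimator. Take the cubes $R_z$ of a grid of side $\delta$ that meet $C'$, indexed by their centers $z$. Let $(g_z)$ be the solution of least Euclidean norm to

$$\text{minimize }\sum_z\sum_{\mathbf X_i\in R_z}|Y_i-g_z|\quad\text{subject to }|g_z-g_{z'}|\le M_0\|z-z'\|\text{ for all }z,z'.$$

Set $\tilde\theta(\mathbf x)=\min_z(g_z+M_0\|\mathbf x-z\|)$ and $e=\tilde\theta-\theta$. Then $\tilde\theta(z)=g_z$, the function $\tilde\theta$ is $M_0$-Lipschitz, and $e$ is $2M_0$-Lipschitz on $U$.

LEMMA 3. *There are constants $K_0,a_0$ and numbers $I_n\to I$ such that, for $K_0\le K\le(\log n)^4$ and $0\le t\le N\log n$,*

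$$P\Big(nI_n\int_{C'}(|e|-K\delta)_+^2>t+a_0N\exp(-IK)\Big)\le\exp(-t).$$

PROOF. We perturb the fit on level sets, as is done in isotonic median regression [Robertson and Wright (1973)], but use the level sets of the error. Let $S=\{z:e(z)>s\}$. If $z\in S$ and $z'\notin S$, then

$$g_{z'}-g_z<\theta(z')-\theta(z)\le M_0\|z-z'\|.$$

Lowering $g$ slightly on $S$ thus preserves the constraints. By optimality,

$$\sum_{z\in S}\sum_{\mathbf X_i\in R_z}\big(2\cdot1_{\{Y_i\ge g_z\}}-1\big)\ge0. \tag{3.1}$$

The symmetric statement holds for $\{z:e(z)<s\}$.

Let $1\le K\le(\log n)^4$ and $\bar k=\lceil1/(\delta\log n)\rceil$, and define

$$\hat k_z=\operatorname{sgn}e(z)\cdot\#\{1\le j\le\bar k:\ |e(z)|>(K+D+j)\delta\}.$$

Fix an integer vector $k$ with all $|k_z|\le\bar k$. For $\mathbf X_i\in R_z$, let $s_i=1$ if

$$\operatorname{sgn}(k_z)\,(Y_i-\theta(\mathbf X_i))>(K+|k_z|)\delta,$$

and let $s_i=-1$ otherwise. On $\{\hat k=k\}$, if $k_z>0$, then $Y_i\ge g_z$ implies $s_i=1$, and symmetrically if $k_z<0$. Summing (3.1) and its counterpart over the levels $\pm(K+D+j)\delta$ gives

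$$\sum_z|k_z|\sum_{\mathbf X_i\in R_z}s_i\ge0\quad\text{on }\{\hat k=k\}. \tag{3.2}$$

If $\mathbf X_i\in R_z$ and $k_z\ne0$, Condition 3 gives $E(s_i|\mathbf X_i)\le-2h_0(K+|k_z|)\delta$. By the lemma of Hoeffding (1963),

$$E\big[\exp(2h_0\delta|k_z|s_i)\,\big|\,\mathbf X_i\big]\le\exp(-y_z),\qquad y_z=2h_0^2\delta^2(k_z^2+2K|k_z|).$$

Here $y_z=O((\log n)^{-2})$ uniformly, and $n\delta^{d+2}=1$. By (3.2) and Markov's inequality, for suitable $I_n\to I$,

$$P(\hat k=k)\le\Big\{1-f_0\delta^d\sum_z(1-\exp(-y_z))\Big\}^n\le\exp\Big\{-I_n\sum_z(k_z^2+2K|k_z|)\Big\}.$$

There are $O(N)$ centers, so summation over $k$ yields

$$E\exp\Big(I_n\sum_z\hat k_z^2\Big)\le\prod_z\sum_{j\in\mathbf Z}\exp(-2I_nK|j|)\le\exp\{aN\exp(-IK)\}.$$

Thus $I_n\sum\hat k_z^2\le t+aN\exp(-IK)$ with probability at least $1-\exp(-t)$.

On this event no $|\hat k_z|$ equals $\bar k$. Otherwise, since $e$ is Lipschitz, at least $a\bar k^d$ centers would have $|\hat k_z|\ge\bar k/2$. This would give $\sum\hat k_z^2\ge a'n/(\log n)^{d+2}$, which is of larger order than $N\log n$. Consequently $|e|\le(K+2D+1+|\hat k_z|)\delta$ on each $R_z$, and

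$$n\int_{C'}\big(|e|-(K+2D+1)\delta\big)_+^2\le\sum_z\hat k_z^2.$$

Rename $K+2D+1$ as $K$ and take $K_0=2D+2$. $\square$

To measure the contribution of the large errors of $\tilde\theta$, put

$$T_A=\delta^{-q}\int_C(|e|+A\delta)^q1_{\{|e|>A\delta\}},\qquad\Psi(\tau)=V_q\Big(\frac{\tau}{IV_2}\Big)^{(q+d)/(2+d)}.$$

LEMMA 4. *For every $\varepsilon>0$ there is an $A$ with the following property. If $q\le2$, then $P(T_A>\varepsilon)\le\exp(-N/A)$. If $q>2$, then for each fixed $\tau>0$,*

$$P\big(T_A>\Psi(\tau)+\varepsilon\big)\le(\log n)\exp\big(-\tau n^{d/(q+d)}\big).$$

PROOF. Take $A\ge2K_0$. If $q\le2$, then $T_A\le16\delta^{-2}\int_C(|e|-A\delta/2)_+^2$. Apply Lemma 3 with $K=A/2$ and $t=N/A$, and take $A$ large.

Let $q>2$, $t=\tau n^{d/(q+d)}$ and $\Lambda=(\log n)^2$. Apply Lemma 3 with $K=\Lambda$, and with each $K=2^{j-1}A\le\Lambda^2$, $j\ge0$. These are fewer than $\log n$ values. Suppose that none of the exceptional events occurs.

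For each of the dyadic values $K$, the set $\{2K\delta<|e|\le4K\delta\}\cap C$ has volume at most $\{t/N+a_0\exp(-IK)\}/(I_nK^2)$. On this set $|e|+A\delta\le6K\delta$. The region $A\delta<|e|\le\Lambda^2\delta$ therefore contributes at most

$$6^qI_n^{-1}\sum_KK^{q-2}\{t/N+a_0\exp(-IK)\}$$

to $T_A$. Since $t/N$ decays as a power of $n$, this is at most $\varepsilon/2+o(1)$ for an $A$ that does not depend on $\tau$.

Where $|e|>\Lambda^2\delta$, we have $|e|+A\delta\le(1+o(1))w$, with $w=(|e|-\Lambda\delta)_+$. Moreover $\int_{C'}w^2\le(t+1)/(nI_n)\to0$, so the Lipschitz function $w$ tends to zero uniformly on $C'$. Hence $\min\{w,\,2M_0\operatorname{dist}(\cdot,\partial C')\}$, extended by zero off $C'$, agrees with $w$ on $C$. By Lemma 1,

$$\int_Cw^q\le V_q\Big(\frac{t+1}{nI_nV_2}\Big)^{(q+d)/(2+d)}=(\Psi(\tau)+o(1))\,\delta^q.\qquad\square$$

The last lemma identifies the loss caused by ordinary noise.

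LEMMA 5. *There is a $c_*\in(0,\infty)$ with the following properties.*

(i) *For any $A,\varepsilon>0$ there are estimators $\check\theta$ such that*

$$P\Big(\int_C\min(|\check\theta-\theta|,2A\delta)^q>(c_*^q+\varepsilon)\delta^q\Big)\le\exp(-aN).$$

(ii) *For any $\Gamma<c_*^q$ there are an $\eta\in(0,1)$ and finitely supported priors on $\mathcal P$, under which $f=f_0$ on $U$ and the conditional law is $Q_0$ for $x_1\le\eta$, such that every estimator satisfies*

$$P\Big(\int_{C\cap\{x_1>\eta\}}|\hat\theta-\theta|^q<\Gamma\delta^q\Big)\le\exp(-aN).$$

*Here $P$ includes the draw from the prior. The bound persists if the conditional laws on $\{x_1\le\eta\}$ are replaced by any other nonrandom ones. The constant $c_*$ does not depend on $h_*$.*

PROOF. Both parts are compared with one finite-dimensional Gaussian problem. Binning followed by normal approximation is a known device in median regression; see Brown, Cai and Zhou (2008).

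*Step 1: The Gaussian problem.* Fix $0<\eta\le1/10$ and $A>0$. A number $K\ge4+4M_0$ will be chosen in Step 2. Set

$$\ell=\frac{2dK(2K)^q}{M_0\eta^2},$$

and choose $b\le1/(8d)$ so that $\ell/b$ is an integer and

$$(2K)^qh_1Db\,\ell^{d/2}+q(2K)^{q-1}Db\le\eta. \tag{3.3}$$

Divide $B=[0,\ell]^d$ into $J$ cells $B_z$ of side $b$ with centers $z$. For an $M_0$-Lipschitz function $g$ on $B$, let $\mathcal U(g)$ consist of all $u:B\to[-K,K]$ for which $g+u$ is $M_0$-Lipschitz. Such a $u$ satisfies $|u-u(z)|\le Db$ on $B_z$. Let $\mathcal H$ be the compact set of arrays $H=(H_z)$ of functions on $[-K,K]$ that vanish at $0$ and have difference quotients in $[h_0,h_1]$.

In the problem $(g,H)$, the function $u\in\mathcal U(g)$ is unknown, and one observes independent variables

$$Z_z\sim\mathcal N\big(2b^{d/2}H_z(u(z)),\,1\big).$$

An action $\hat u\in[-K,K]^J$ incurs the loss $J^{-1}\sum_z|\hat u_z-u(z)|^q$. Let $\gamma=\gamma(\eta,A)$ be the supremum over $(g,H)$ of the minimax risk. We shall use the fact that two Gaussian shifts with identity covariance differ in total variation by at most half the distance between their means.

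*Step 2: An estimator.* Define $\Delta\ge\delta$ by $(1-3\eta)nf_0\Delta^{d+2}=1$. Cover $C$ by $(1+o(1))(\ell\Delta)^{-d}$ disjoint blocks of side $\ell\Delta$, each divided into cells of side $b\Delta$. Compute $\tilde\theta$ from the first $n_1=\lfloor\eta n\rfloor$ observations. From a fixed countable dense family of $M_0$-Lipschitz functions on $C'$, take the first member $G$ within $\delta$ of $\tilde\theta$. Put $m=\lfloor b^d\Delta^{-2}\rfloor$ and $m'=\lfloor\eta m\rfloor$.

Call a block *inaccurate* if $|G-\theta|>K\Delta$ somewhere on it. Call it *sparse* if one of its cells holds fewer than $m+m'$ of the remaining observations. Call all other blocks *good*.

An inaccurate block contributes at least $a\Delta^{d+2}$ to $\int(|\tilde\theta-\theta|-K\Delta/2)_+^2$. Apply Lemma 3 with sample size $n_1$ and $t=N\exp(-K)$. Except with probability $\exp(-t)$, the inaccurate blocks have total volume at most $a\ell^d\exp(-a'K)$, where $a,a'$ depend on $\eta$ but not on $K$. Since $\ell$ grows as a power of $K$, we can fix $K$ so large that the lemma applies and this volume is at most $\eta/(2A)^q$.

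A cell has expected count at least $(1-\eta)nf_0(b\Delta)^d$, while $m+m'\le(1-2\eta)nf_0(b\Delta)^d$. By the binomial Chernoff bound for their total count, $k$ given cells all fall short with probability at most $\exp(-ak\delta^{-2})$. Take $k=\lceil\delta N\rceil$ and sum over the $2^{O(N)}$ sets of cells. The sparse blocks then have total volume $o(1)$, except with probability $\exp(-N)$.

Condition on the first $n_1$ observations and on the cell to which each remaining observation belongs. On a good block with lower corner $\mathbf x_0$, set

$$g(\mathbf y)=G(\mathbf x_0+\Delta\mathbf y)/\Delta,\qquad u(\mathbf y)=(\theta-G)(\mathbf x_0+\Delta\mathbf y)/\Delta.$$

Then $u\in\mathcal U(g)$. The residuals $Y_i-G(\mathbf X_i)$ in cell $z$ are independent with a common distribution function $F_z$. By Condition 3, the functions $H_z(s)=\{F_z(\Delta s)-F_z(0)\}/\Delta$ form an element of $\mathcal H$, and

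$$\big|\tfrac12-F_z(0)-\Delta H_z(u(z))\big|\le h_1Db\,\Delta. \tag{3.4}$$

Add an independent uniform variable on $[-1,1]$ to the sum of the signs of the first $m$ residuals in cell $z$, and divide by $\sqrt m$. Call the result $Z_z$. By (3.4), the de Moivre–Laplace local limit theorem and Scheffé's lemma, the law of $(Z_z)$ is within $h_1Db\,\ell^{d/2}+o(1)$, in total variation, of its law in the problem $(g,H)$. This is uniform because the means are bounded.

Use the next $m'$ residuals to form the empirical version of $H_z$. It is monotone and unbiased, with variance $O(1/(m'\Delta))=O(\Delta)$ at each point. As $H_z$ is $h_1$-Lipschitz, it is uniformly consistent. Let $\hat H$ be a nearest point to this empirical array, in supremum norm, in a finite $1/n$-net of $\mathcal H$. Then $\hat H$ is independent of $(Z_z)$, and $\|\hat H-H\|_\infty\to0$ in probability, uniformly.

For each of the countably many possible pairs $(g,\hat H)$, fix a rule with maximum risk at most $\gamma+\eta$. Apply it to $(Z_z)$ and average over the auxiliary uniform variables, obtaining $\hat u$. The averaging does not increase the risk, since the loss is convex. Set $\check\theta=G+\Delta\hat u_z$ on cell $z$. This recipe is used on all blocks that are not sparse. On sparse blocks set $\check\theta=G$.

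By (3.3), the average of $|\check\theta-\theta|^q/\Delta^q$ over a good block has conditional mean at most $\gamma+2\eta+o(1)$. These averages are conditionally independent and bounded by $(2K)^q$. Hoeffding's inequality and the bounds on the other blocks show that, except with probability $\exp(-aN)$, the integral in (i) is at most $\gamma^+\delta^q$, where

$$\gamma^+=\{(1-3\eta)f_0\}^{-qr}(\gamma+4\eta)+2\eta. \tag{3.5}$$

*Step 3: A prior.* Consider a dominated experiment with a compact action space and a bounded loss that is continuous in the action. Its minimax risk over randomized rules is the supremum of the Bayes risks of finitely supported priors [Le Cam (1986), Chapter 2]. Randomization is unnecessary for a convex loss. Hence there are $g$, $H$ and a finitely supported prior $\Pi$ on $\mathcal U(g)$ with Bayes risk above $\gamma-\eta$. We may assume $g(\mathbf 0)=0$.

Now define $\Delta$ by $(1+\eta)^dnf_0\Delta^{d+2}=1$, and put $\Delta'=(1+\eta)\Delta$. Fold $\mathbf R^d$ onto $B$ by the map $\mathbf y=\mathbf y(\mathbf x)$ with $y_i=\operatorname{dist}(x_i/\Delta',2\ell\mathbf Z)$. On each block of the grid of side $\ell\Delta'$, this map is a similarity onto $B$. Call a block *active* if it lies in $C\cap\{x_1\ge2\eta\}$. Draw independent $u_j\sim\Pi$ for the active blocks. Put

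$$\chi(\mathbf y)=\min\{1,\ \eta M_0\operatorname{dist}(\mathbf y,\partial B)/K\},\qquad\varphi(\mathbf x)=\min\{1,(x_1/\eta-1)_+\}.$$

Define $\theta=\Delta(g+\chi u_j)(\mathbf y)$ on active block $j$, and $\theta=\Delta\varphi(\mathbf x)g(\mathbf y)$ elsewhere.

The function $g+\chi u_j=(1-\chi)g+\chi(g+u_j)$ is $(1+\eta)M_0$-Lipschitz and equals $g$ on $\partial B$. The function $\Delta\varphi(\mathbf x)g(\mathbf y)$ has Lipschitz constant at most $M_0/(1+\eta)+O(\Delta)$. Thus $\theta$ is continuous and $M_0$-Lipschitz.

Let $f=f_0$ on $U$, with any remaining mass placed outside $U$ in a fixed way. Off the active blocks, let $Y-\theta(\mathbf X)$ have conditional law $Q_0$. On active block $j$, for $\mathbf y\in B_z$, abbreviate $\chi=\chi(\mathbf y)$ and $u=u_j(\mathbf y)$, and give $Y-\Delta g(\mathbf y)$ the following law:

- density $H_z'(s/(\Delta\chi))$ at points $|s|<K\Delta\chi$;
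- mass $\frac12+\Delta\chi\{H_z(-K)-H_z(u)\}$, uniform on $[-1/(2h_*),-K\Delta\chi]$;
- mass $\frac12-\Delta\chi\{H_z(K)-H_z(u)\}$, uniform on $[K\Delta\chi,1/(2h_*)]$.

This law has median $\Delta\chi u$, and its two outer densities are $h_*+O(\Delta)$. The resulting distributions therefore belong to $\mathcal P$.

An active block has expected count $\ell^d\Delta^{-2}$. Consider a block with $\bar n=\lceil(1+\delta^{1/2})\ell^d\Delta^{-2}\rceil$ observations. Relative to $u=0$, the likelihood ratio of one observation is $1$ on the middle piece and $1\pm2\Delta\chi H_z(u)+O(\Delta^2)$ on the outer pieces. By the central limit theorem, the finitely many likelihood ratios of the block converge jointly in law to those of white noise on $B$ with signal

$$2\chi(\mathbf y)H_z(u(\mathbf y)),\qquad\mathbf y\in B_z.$$

They are uniformly integrable, since the limits have mean one. A Bayes risk is the expectation of a Lipschitz function of these ratios, so the Bayes risks converge.

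Replacing $u(\mathbf y)$ by $u(z)$ in the signal changes each law by at most $h_1Db\,\ell^{d/2}$ in total variation. Because $0\le\chi\le1$, the resulting experiment can be simulated from white noise with signal $2H_z(u(z))$, by multiplying by $\chi$ and adding independent noise. In that last experiment the normalized cell integrals are sufficient, and they have the law of $(Z_z)$. So a block with at most $\bar n$ observations has Bayes risk at least

$$\gamma-\eta-(2K)^qh_1Db\,\ell^{d/2}-o(1). \tag{3.6}$$

Any $k$ given active blocks all have more than $\bar n$ observations with probability at most $\exp(-ak/\delta)$. Take $k=\lceil\delta^{1/2}N\rceil$ and sum over sets of blocks. Only $o(N)$ blocks have that many observations, except with probability $\exp(-N)$.

Let $\hat\theta$ be any estimator. On block $j$, truncate $\hat\theta/\Delta-g$ to $[-K,K]$ and average it over each cell. This gives an action, whose loss against $u_j$ we call $L_j$. The set $\{\chi<1\}$ fills a fraction at most $\eta/(2K)^q$ of $B$. Hence, by Jensen's inequality, the average of $|\hat\theta-\theta|^q/\Delta^q$ over the block is at least

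$$L_j-\eta-q(2K)^{q-1}Db. \tag{3.7}$$

Let $\rho_j$ be the smallest posterior expected loss for block $j$. Given the data, the $u_j$ are independent. So the $L_j$ are then independent, with means at least $\rho_j$. Given only the block to which each observation belongs, the $\rho_j$ are independent, and their means are the Bayes risks. All these variables lie in $[0,(2K)^q]$. Apply Hoeffding's inequality to both families, allowing a deviation of $\eta/2$ in each average.

The active blocks have total volume $1-2\eta-o(1)$. By (3.3), (3.6) and (3.7), the integral of $|\hat\theta-\theta|^q$ over them is at least $\gamma^-\delta^q$, except with probability $\exp(-aN)$, where

$$\gamma^-=(1-2\eta)\{(1+\eta)^df_0\}^{-qr}(\gamma-5\eta). \tag{3.8}$$

The conditional laws on $\{x_1\le\eta\}$ played no part in this argument.

*Step 4: The constant.* Define $c_*^q=\sup_{\eta,A}\gamma^-$. Then (ii) holds by Step 3.

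By Lemma 4, there is a fixed $a$ such that $\|\tilde\theta-\theta\|_q^q\le a\delta^q$ with probability tending to one, uniformly over $\mathcal P$. Step 3 then forces $\gamma^-\le a$. Thus $c_*<\infty$, and $\gamma$ is bounded uniformly in $\eta$ and $A$. By (3.5) and (3.8), $\gamma^+\le\gamma^-+O(\eta)\le c_*^q+O(\eta)$, which gives (i).

For positivity, take $g=0$ and $H_z(s)=h_0s$. Place a cone of radius $1/2$ and slope $M_0$ in each of $\lfloor\ell\rfloor^d$ disjoint unit cubes in $B$. Let $u$ be the sum of these cones with independent uniform signs. Changing one sign moves the mean of $(Z_z)$ by a distance bounded independently of $\eta$ and $A$. So every rule has $|\hat u_z-u(z)|\ge|u(z)|$ with probability bounded below. A fixed fraction of the centers have $|u(z)|\ge M_0/4$. Hence $\gamma$ is bounded away from zero, and $\gamma^->0$ for small $\eta$. $\square$

The two estimators are combined as follows. Given $\varepsilon$, take $A$ from Lemma 4 and $\check\theta$ from Lemma 5(i). Let $\hat\theta^\varepsilon(\mathbf x)$ be the point of $[\tilde\theta(\mathbf x)-A\delta,\ \tilde\theta(\mathbf x)+A\delta]$ nearest to $\check\theta(\mathbf x)$, where $\tilde\theta$ now uses the full sample. Where $|e|\le A\delta$, this interval contains $\theta(\mathbf x)$. Elsewhere $|\hat\theta^\varepsilon-\theta|\le|e|+A\delta$. Therefore

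$$\|\hat\theta^\varepsilon-\theta\|_q^q\le\int_C\min(|\check\theta-\theta|,2A\delta)^q+\delta^qT_A. \tag{3.9}$$

PROOF OF THEOREM 1. For $c<c_*$, apply Lemma 5(ii) with $\Gamma=c^q$. For $c>c_*$, combine (3.9) with Lemmas 4 and 5(i), taking $\varepsilon$ and $\tau$ small. $\square$

PROOF OF THEOREM 2. The asserted limit is $-\Psi^{-1}(c^q-c_*^q)$. Since $q>2$, we have $n^{d/(q+d)}=o(N)$. By (3.9) and Lemmas 4 and 5(i), for each $\tau>0$ and all large $n$,

$$\sup_{\mathcal P}P\big(\|\hat\theta^\varepsilon-\theta\|_q^q>\{c_*^q+\Psi(\tau)+2\varepsilon\}\delta^q\big)\le2(\log n)\exp\big(-\tau n^{d/(q+d)}\big).$$

Let $\varepsilon=\varepsilon_n\to0$ so slowly that this still holds eventually for each rational $\tau$. Since $\Psi$ is continuous and increasing, the single sequence $\hat\theta^{\varepsilon_n}$ gives the required upper bound for every $c>c_*$.

For the lower bound, fix $0<\Gamma<c_*^q$ and $W>c^q-\Gamma$. Choose an integer $k$ so large that

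$$W^{1/q}-ck^{-1/q}\ge(c^q-\Gamma)^{1/q}. \tag{3.10}$$

Take $\eta$ and the prior from Lemma 5(ii), and define $T\to0$ by $V_qT^{q+d}=W\delta^q$. Fix distinct points $\mathbf p_1,\dots,\mathbf p_k$ in the interior of $C\cap\{x_1\le\eta\}$, and let

$$w_\nu(\mathbf x)=(T/2-M_0\|\mathbf x-\mathbf p_\nu\|)_+.$$

For large $n$ the supports $S_\nu$ are disjoint and lie in that set. Modify the prior by using the conditional law $Q_{-w_\nu(\mathbf x)}$ on each $S_\nu$. Let $P_0$ be the resulting joint law of the draw and the sample. Define $P_\nu$ in the same way, except that $Q_{w_\nu(\mathbf x)}$ is used on the one ball $S_\nu$. All the distributions involved lie in $\mathcal P$.

We need only consider estimators, and values of $n$, for which the maximal failure probability is at most $1/4$. With $P_0$-probability at least $1/2$, such an estimator has both $\|\hat\theta-\theta\|_q<c\delta$ and

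$$\int_{C\cap\{x_1>\eta\}}|\hat\theta-\theta|^q\ge\Gamma\delta^q. \tag{3.11}$$

The first inequality implies that some $\nu$ satisfies

$$\int_{S_\nu}|\hat\theta+w_\nu|^q\le c^q\delta^q/k. \tag{3.12}$$

Hence there is a nonrandom $\nu$ for which the event $F$ defined by (3.11) and (3.12) has $P_0(F)\ge1/(2k)$.

Under $P_\nu$ the median on $S_\nu$ is $w_\nu$, and the median on $\{x_1>\eta\}$ is unchanged. Also $\|2w_\nu\|_q=W^{1/q}\delta$. By (3.10)–(3.12) and the triangle inequality, $F$ implies $\|\hat\theta-\theta\|_q\ge c\delta$ under $P_\nu$. Since $\int(2w_\nu)^2=V_2T^{2+d}$, Lemma 2 gives

$$\log P_\nu(F)\ge-(1+o(1))\,2f_0h_*^2\,V_2\,(W/V_q)^{(2+d)/(q+d)}\,n^{d/(q+d)}.$$

The maximal failure probability is at least $P_\nu(F)$. Let $h_*\downarrow h_0$, $W\downarrow c^q-\Gamma$ and $\Gamma\uparrow c_*^q$. $\square$

PROOF OF THEOREM 3. Positivity for $c>c_*$ follows from (3.9) and Lemmas 4 and 5(i). By Lemma 3, for fixed $\tau$ and with probability at least $1-\exp(-\tau N)$,

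$$\|e\|_q\le\|e\|_2\le\delta\big\{K_0+(a_0/I_n)^{1/2}+(\tau/I_n)^{1/2}\big\}.$$

This gives the lower endpoint, with $c_1=K_0+(a_0/I)^{1/2}$.

For the upper endpoint, let $w=(c\delta-M_0\operatorname{dist}(\cdot,C))_+$, so that $\|w\|_q=c\delta$ and $n\int w^2=(c^2+o(1))N$. Every estimator is at distance at least $c\delta$ from $w$ or from $-w$. When the conditional law is $Q_0$ everywhere, one of these two events has probability at least $1/2$. Apply Lemma 2 with the corresponding alternative $Q_{\pm w(\mathbf x)}$, and let $h_*\downarrow h_0$. $\square$

PROOF OF THEOREM 4. We first bound the failure probability from above. Each window centered in $C$ contains a cube of a grid of side $\delta_n/(2\sqrt d)$. By the Chernoff bound, all such windows hold at least $a\delta^{-2}$ observations, except with probability $\exp(-a'\delta^{-2})$. Condition on a design with this property.

Balls have Vapnik–Chervonenkis dimension $d+1$, so the windows pick out at most $(n+1)^{d+1}$ sets of observations. By Hoeffding's inequality and a union bound, $|\hat\theta_n^{\rm loc}-\theta|\le M_0\delta_n+\varepsilon_0$ throughout $C$, except with probability $\exp(-a\delta^{-2})$. On that event $|\hat\theta_n^{\rm loc}-\theta|\le\delta_n(M_0+\xi)$, where

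$$\xi(\mathbf x)=\min\Big\{\big(|\hat\theta_n^{\rm loc}(\mathbf x)-\theta(\mathbf x)|/\delta_n-M_0\big)_+,\ \varepsilon_0/\delta_n\Big\}.$$

As in Lemma 1 of Truong (1989), Hoeffding's inequality also gives $P(\xi(\mathbf x)>s)\le2\exp(-as^2)$ for all $s\ge0$.

Let $q\ge2$. We have

$$\|\xi\|_q^q=\int_{[0,3\delta_n)^d}\ \sum_{\mathbf x\in C\cap(\mathbf y+3\delta_n\mathbf Z^d)}\xi(\mathbf x)^q\,d\mathbf y.$$

For each $\mathbf y$, the sum involves $O(N)$ independent variables $\xi(\mathbf x)$. Each is stochastically dominated by $a(1+|\zeta|)$ with $\zeta$ standard normal. The $\ell^q$ norm is 1-Lipschitz for the Euclidean distance, so Gaussian concentration bounds the $L^p(P)$ norm of the sum by $a(N^{1/q}+\sqrt p)^q$ for $p\ge1$.

Take $p=N^{2/q}$. By Minkowski's inequality, $\|\xi\|_q^q$ is bounded in $L^p(P)$. Markov's inequality then gives $P(\|\xi\|_q>a)\le\exp(-N^{2/q})$. For $q<2$, use $\|\xi\|_q\le\|\xi\|_2$. Altogether, for large $c$, the failure probability is at most $\exp(-a\delta^{-\alpha})$.

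For the reverse bound there are three cases, which together cover all $q$ and $d$. Let $\mathbf x_0$ be the center of $C$, and let $B(s)$ be the ball of radius $s$ about it.

Suppose $\alpha=d$. Then $q\le2$, and Theorem 3 applies.

Suppose $\alpha=2$. Let $f=f_0$ on $U$. Let $Y$ be independent of $\mathbf X$ and symmetric, with density $h_*$ on $(-\varepsilon_0,\varepsilon_0)$ and $P(Y>y)\ge a/y$ for large $y$. Consider the event that $\mathbf X_1\in B(\delta_n/2)$, that $Y_1>n$, and that no other observation falls in $B(2\delta_n)$. It has probability at least $\exp(-a\delta^{-2})$. On it, $\hat\theta_n^{\rm loc}>n$ throughout $B(\delta_n/2)$, so the error exceeds $c\delta$.

Suppose $\alpha=2d/q<2$. Put $t=c'\delta^{1-d/q}$, which tends to zero. Take the conditional law $Q_t$ on $B(2\delta_n)$ and $Q_0$ elsewhere. For $\mathbf x\in B(\delta_n)$, the probability that more than half of the responses in the window exceed $t$ tends to $1/2$. Hence, with probability at least $1/6$, we have $\hat\theta_n^{\rm loc}\ge t$ on at least one sixth of $B(\delta_n)$. For large $c'$ this implies $\|\hat\theta_n^{\rm loc}\|_q\ge c\delta$. Now let the conditional law be $Q_0$ everywhere, so that $\theta=0$. By Lemma 2, the same event has probability at least

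$$\exp(-an\delta^dt^2)=\exp(-a'\delta^{-2d/q}).$$

This proves the stated order. If $q\le2$, it matches Theorem 3 exactly when $\alpha=d$, that is, when $d\le2$. If $q>2$, then $\alpha/(2+d)\le2d/\{q(2+d)\}<d/(q+d)$, so it is smaller than the order in Theorem 2. $\square$

## REFERENCES

BAHADUR, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

BEN-HAMOU, A. and GUYADER, A. (2023). On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.

BROWN, L. D., CAI, T. T. and ZHOU, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36** 2055–2084.

CHAUDHURI, P. (1991). Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.* **39** 246–269.

DEVORE, R., KERKYACHARIAN, G., PICARD, D. and TEMLYAKOV, V. (2006). Approximation methods for supervised learning. *Found. Comput. Math.* **6** 3–58.

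HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

KOROSTELEV, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* **24** 1075–1083.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

MA, T., VERCHAND, K. A. and SAMWORTH, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

PUHALSKII, A. and SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4** 203–272.

ROBERTSON, T. and WRIGHT, F. T. (1973). Multiple isotonic median regression. *Ann. Statist.* **1** 422–432.

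STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

SZ.-NAGY, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* **10** 64–74.

TEMLYAKOV, V. N. (2008). Approximation in learning theory. *Constr. Approx.* **27** 33–74.

TRUONG, Y. K. (1989). Asymptotic properties of kernel estimators based on local medians. *Ann. Statist.* **17** 606–617.

TSYBAKOV, A. B. (1997). Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Problems Inform. Transmission* **33** 78–88.
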